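# The price of contraction in exact distributed optimization with identical agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed primal-dual dynamics that minimize a sum of strongly convex functions on $\mathbb R^n$ are only partially contractive: their equilibria fill an $n$-dimensional affine subspace. We show that this defect is forced, and we determine what it costs to remove it. We consider time-invariant solvers in which identical agents run a continuous rule, send $b$ real numbers over each link, and output the exact minimizer at every equilibrium. If such a solver is partially contractive on all rings, then its subspace of equilibria has dimension at least $n$ on arbitrarily large rings. If it is contractive, or merely globally asymptotically stable, on all rings with at most $N\ge4$ agents, then $b\ge\frac n2\lfloor\log_2N\rfloor$. This order is optimal: for smooth strongly convex costs, we construct Lipschitz primal-dual dynamics that are contractive on these rings with $b=O(n\log N)$, and on all connected graphs with at most $N$ agents with $b=O(n\sqrt N)$. Continuously differentiable rules are far more expensive. The least $b$ is asymptotic to $3nN^2/(2\pi^2)$ on rings, and is at least exponential in $N$ on general graphs when agents broadcast.

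## 1 Introduction

**Problem statement and motivation.** Agents on a connected graph with Laplacian $L$ can minimize a sum of private costs $\sum_if_i$ on $\mathbb R^n$ by running the primal-dual (PD) dynamics

$$\dot x=-\nabla f(x)-L\nu,\qquad \dot\nu=Lx, \tag{1}$$

where $f(x)=\sum_if_i(x^i)$. Cisneros-Velarde, Jafarpour and Bullo [1] studied PD dynamics through contraction theory. The appeal is that a contractive system forgets its initial state, has a bounded response to bounded disturbances, and tracks a moving equilibrium. They obtained contraction for the centralized problem. For (1) they obtained partial contraction, that is, contraction modulo the $n$ directions in which all dual variables move together. The difference matters: an arbitrarily small constant bias in the dual equation sends the state of (1) to infinity.

Is this a feature of (1), or of distributed optimization itself? There are two simple remedies, and each gives something up. Adding $-\epsilon\nu$ to the dual equation yields contraction but loses exactness. Adding $-\nu^1$ to the equation of one agent leaves a single exact equilibrium but requires a leader. We ask whether any exact solver with identical agents is contractive, allowing nonlinear dynamics, additional states and arbitrary local computation.

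**Literature review.** Dynamics of type (1) appear in [2], and exponential stability of PD dynamics is established in [3]. The contraction analysis of [1] was continued in [4, 5, 6]; see also the survey [7]. The robustness guarantees in [8] are relative to an unbounded set of equilibria.

Marginally stable modes are familiar in linear consensus estimators and linear distributed algorithms [9, 10, 11], as are internal models in linear synchronization [12]. The estimator of [13] keeps its state bounded by placing it on a torus. These works concern particular architectures. We know of no earlier obstruction to contraction that covers all continuous nonlinear rules, nor of bounds on the communication needed to overcome it.

Several of our tools have discrete ancestors. Covering arguments for anonymous networks originate in [14]; see also [15]. Recursively defined inputs give lower bounds on rings in [16], and cutting and gluing stationary configurations gives logarithmic memory bounds in [17]. Those bounds count messages or bits, so they do not limit real-valued signals. Halving the number of local maxima on a ring is the idea behind the election algorithm of [18]. Averaging filters with a zero at each nonzero Laplacian eigenvalue are well known [19].

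**Contributions.** All results concern time-invariant rules run by identical agents.

(i) We prove a topological obstruction to exact agreement (Theorem 3.1). It requires continuity of the rule, but no differentiability or prescribed architecture.

(ii) We deduce that no continuous exact solver with finite-dimensional messages is contractive on all rings. Among those that are partially contractive on all rings, (1) has the fewest neutral directions on large rings of size $2^J$ (Theorem 4.1).

(iii) Given a bound $N$ on the network size, we construct exact contractive PD dynamics (Theorem 5.3). On rings, their message length is within a constant factor of the lower bound.

(iv) We show that differentiability changes the answer (Theorem 6.2). A $C^1$ rule that is exact on all connected graphs is not contractive on any graph with a cycle, whereas one such rule is contractive on all trees.

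The table gives the least number of reals per link and direction needed by an exact contractive solver.

| Networks | Continuous rules | $C^1$ rules |
|---|---|---|
| All connected graphs | impossible | impossible |
| Rings, at most $N$ agents | $\Theta(n\log N)$ | $(1+o(1))\,3nN^2/(2\pi^2)$ |
| Connected graphs, at most $N$ agents | $\Omega(n\log N)$ and $O(n\sqrt N)$ | at least $n2^{\Omega(N)}$ for broadcast rules |

**Paper organization.** Section 2 defines the model. Section 3 proves the obstruction, and Section 4 applies it to optimization. Section 5 constructs contractive solvers. Section 6 treats differentiable rules, and Section 7 concludes. Two auxiliary estimates are proved in the Appendix.

## 2 Preliminaries and notation

### 2.1 Notation, definitions and useful results

Graphs are finite, simple, undirected and connected, with at least two agents. A *ring* is a cycle graph. The neighbors of agent $i$ form the set $\mathcal N_i$. We write $L$ also for $L\otimes I_n$, $\mathbf 1$ for the all-ones vector, and $D^+$ for the upper right Dini derivative.

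Fix $0<\ell_{\inf}\le\ell_{\sup}$. A *cost* is an $\ell_{\inf}$-strongly convex function on $\mathbb R^n$ with $\ell_{\sup}$-Lipschitz gradient. Our lower bounds use only the quadratic costs

$$f_i(x)=\tfrac{\ell_{\inf}}2\|x-u^i\|_2^2, \tag{2}$$

whose sum is minimized at the mean $\bar u$ of the *data* $u^i\in\mathbb R^n$.

We use three classical facts.

- *Borsuk–Ulam theorem* [20]. If $k<d$, a continuous map from a sphere centered at the origin of $\mathbb R^d$ into $\mathbb R^k$ takes the same value at two antipodal points.
- An asymptotically stable equilibrium of a continuous vector field with unique solutions has index $\pm1$ [21, Theorem 52.1]. Hence every sufficiently small continuous perturbation of the field has an equilibrium nearby.
- The Jacobian of a $C^1$ vector field at an exponentially stable equilibrium is Hurwitz [22, Corollary 4.3].

### 2.2 Contraction concepts

Whenever trajectories are mentioned, they are assumed to exist and be unique in forward time. A system is *contractive* if, for some norm and some $c>0$, any two trajectories satisfy

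$$\|\xi(t)-\xi'(t)\|\le e^{-ct}\|\xi(0)-\xi'(0)\|.$$

A time-invariant contractive system has a globally exponentially stable equilibrium.

Let $V$ have orthonormal rows, and let $\mathcal M=\ker V$. We call a system *partially contractive* if the same inequality holds for $V(\xi-\xi')$ and its equilibria form a translate of $\mathcal M$. Its *neutral dimension* is $\dim\mathcal M$.

We use the standard interconnection estimates [7, Properties 1 and 3]. Suppose that $H$ is globally Lipschitz, and that $\dot z=H(z,v)$ is contractive for each constant $v$, with norm and rate $c$ independent of $v$. Then any two solutions of $\dot z=H(z,v(t))+d(t)$, with possibly different inputs, satisfy

$$D^+\|z-z'\|\le-c\|z-z'\|+C\|v-v'\|+\|d-d'\| \tag{3}$$

for a constant $C$. Suppose next that the vector $r$ of distances in the blocks of a system satisfies $D^+r\le\Gamma r$, and that $q^\top\Gamma<0$ entrywise for some $q>0$. Then the system is contractive in the norm $q^\top r$. In particular, a cascade of systems of the kind in (3) is again of that kind.

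The next proposition is essentially [1, Theorems 4.1 and 5.1]; see also [3]. The Appendix contains a short proof.

**Proposition 2.1.** *Let $A\ne0$, and let $\eta$ be the orthogonal projection of $\nu$ onto the range of $A$. The dynamics of $(x,\eta)$ induced by $\dot x=-\nabla f(x)-A^\top\nu$, $\dot\nu=Ax$ are contractive, with norm and rate depending only on $A,\ell_{\inf},\ell_{\sup}$. In particular, (1) is partially contractive with neutral dimension $n$.*

### 2.3 Distributed solvers

Each agent lists its links in an arbitrary fixed order. A *rule* with *bandwidth* $b$ consists of maps $F,M,Y$ that define

$$\dot\xi^i=F\big(f_i,\xi^i,(s^{ji})_{j\in\mathcal N_i}\big),\qquad (s^{ij})_{j\in\mathcal N_i}=M(f_i,\xi^i),\qquad y^i=Y(f_i,\xi^i). \tag{4}$$

Here $s^{ij}\in\mathbb R^b$ is the message from $i$ to $j$, and $y^i$ is the output. The state $\xi^i$ lies in a Euclidean space of any finite dimension. Agents are *identical*: those with equal degree use the same maps. The maps may use $f_i$ in any way, and may be designed for the family of graphs under consideration. In a *broadcast* rule, each agent sends the same message to all neighbors, and $F$ is symmetric in the received messages.

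A rule is *continuous*, *Lipschitz*, *affine* or $C^1$ if, for the costs (2), its maps have that property jointly in data, state and messages.

A rule is *exact* on a graph if, for all costs and link orders, every equilibrium satisfies $y^i=\arg\min\sum_jf_j$ for all $i$. It is *contractive* or *partially contractive* on the graph if, for each link order, (4) has that property with norm, rate and subspace independent of the costs.

For example, (1) is an exact affine broadcast rule with bandwidth $2n$.

## 3 Theoretical results on exact agreement

In this section the agents form a ring indexed by $\mathbb Z_N$, and agent $i$ lists $i-1$ before $i+1$. The costs in (4) are replaced by data $u^i\in\mathbb R^n$, which need not come from an optimization problem. Let $T$ be the shift, $(Tu)^i=u^{i+1}$. It maps equilibria for $u$ to equilibria for $Tu$.

We introduce three assumptions, needed only for data near the origin:

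- **(A1)** At every equilibrium the outputs agree, and their common value $y(u)$ depends only on $u$. Moreover, $y(u+\mathbf 1\otimes a)\ne y(u-\mathbf 1\otimes a)$ whenever $a\ne0$.
- **(A2)** There is an equilibrium $\xi(u)$ that depends continuously on $u$.
- **(A3)** There is a continuous map $g$ from network states to $\mathbb R^m$, with $g\circ T=g$, that is injective on the set of equilibria of each $u$.

Assumption (A1) covers agreement on the mean, and also on the coordinatewise maximum or median. Assumption (A3) says that $m$ network-wide quantities single out the equilibrium. For (1), one can take $g$ to be the mean dual variable. When equilibria are unique, $m=0$.

**Theorem 3.1 (Obstruction to exact agreement).** *Consider a continuous rule with bandwidth $b$ on the ring with $N=2^J$ agents, $J\ge2$. Under Assumptions (A1)–(A3),*

$$2b\ge(n-m)J.$$

*Proof.* For a configuration $(u,\xi)$, let

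$$\sigma_h(u,\xi)=(s^{h-1,h},s^{h,h-1})\in\mathbb R^{2b}$$

be the messages on the link between $h-1$ and $h$. When $h$ divides $N$, let $R_h$ be the map that keeps entries $0,\dots,h-1$ and repeats them periodically around the ring.

We first record a splitting property.

> (S) If $\xi$ is an equilibrium for $u$ and $\sigma_h=\sigma_0$, then $R_h\xi$ is an equilibrium for $R_hu$, with the same $\sigma_0$ and the same output $y^0$.

Indeed, each copy of agent $0$ now receives $s^{h-1,h}$ in place of $s^{-1,0}$. Each copy of agent $h-1$ receives $s^{0,-1}$ in place of $s^{h,h-1}$. These messages are equal by hypothesis, and all other arguments of $F$ are unchanged.

Next we build a family of data. For $a=(a_0,\dots,a_{J-1})\in\mathbb R^{nJ}$, set $a_J=0$ and define words of length $2^j$ by

$$w_0(a)=a_0,\qquad w_j(a)=\big(w_{j-1}(a),-w_{j-1}(a)\big)+\mathbf 1\otimes a_j,\quad 1\le j\le J.$$

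We extend each word periodically to the ring. Then $w_j$ is linear in $a$, and

$$w_j=v_j+\mathbf 1\otimes a_j,\qquad v_0=0,\qquad T^{2^{j-1}}v_j=-v_j\ \ (j\ge1). \tag{5}$$

Put $\xi_j(a)=R_{2^j}\,\xi(w_J(a))$, and consider the continuous map

$$\Psi(a)=\Big(\sigma_0\big(w_J(a),\xi_J(a)\big),\,g(\xi_1(a)),\dots,g(\xi_J(a))\Big)\in\mathbb R^{2b+mJ}.$$

Suppose that $2b+mJ<nJ$. Apply the Borsuk–Ulam theorem on a sphere small enough for (A1)–(A3) to hold for all data below. It gives $a\ne0$ with $\Psi(a)=\Psi(-a)$. We prove the following statement by descending induction on $j$.

> (C$_j$) We have $a_j=0$. The states $\xi_j(a)$ and $\xi_j(-a)$ are equilibria for $w_j(a)$ and $-w_j(a)$, respectively, and these two configurations have the same $\sigma_0$.

Statement (C$_J$) holds by construction. Assume (C$_j$) with $j\ge1$, and let $h=2^{j-1}$.

Since $a_j=0$, equation (5) gives $T^hw_j(a)=-w_j(a)$. Thus $T^h\xi_j(a)$ and $\xi_j(-a)$ are equilibria for the same data. They have the same value of $g$, because $g$ is shift-invariant and $\Psi(a)=\Psi(-a)$. By (A3),

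$$T^h\xi_j(a)=\xi_j(-a).$$

Both configurations have period $2h$, so $\sigma_h$ of either one is $\sigma_0$ of the other. By (C$_j$), each therefore satisfies $\sigma_h=\sigma_0$. Property (S) now shows that $\xi_{j-1}(\pm a)$ are equilibria for $\pm w_{j-1}(a)$ with the same $\sigma_0$.

Property (S) also preserves outputs, and $y$ is shift-invariant. Hence

$$y(w_{j-1}(a))=y(w_j(a))=y(-w_j(a))=y(-w_{j-1}(a)).$$

By (5), $-v_{j-1}$ is a shift of $v_{j-1}$. So this equality reads

$$y(v_{j-1}+\mathbf 1\otimes a_{j-1})=y(v_{j-1}-\mathbf 1\otimes a_{j-1}),$$

and (A1) gives $a_{j-1}=0$. This proves (C$_{j-1}$).

The induction yields $a=0$, a contradiction. $\square$

**Remark 3.2.** The theorem concerns a single ring, so the agents may know its size and topology. It uses only the equilibrium equations, so it also applies to discrete-time iterations of the form (4).

We will also apply it to *blocks*. A block of consecutive agents can be regarded as one agent whose state is the list of their states and whose output is that of the first member. Internal messages become part of $F$, and the bandwidth is unchanged.

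## 4 Partial contraction is necessary

**Theorem 4.1 (Limits of contraction for distributed solvers).** *Consider a continuous rule with bandwidth $b$.*

*(i) Suppose that, on the ring with $2^J$ agents, $J\ge2$, the rule is exact and has a globally asymptotically stable equilibrium for all costs (2). Then $b\ge nJ/2$. In particular, the rule cannot be exact and contractive on all rings.*

*(ii) If the rule is exact and partially contractive on all rings, then its neutral dimension on the ring with $2^J$ agents is at least $n$ for all large $J$.*

*(iii) Let the agents hold data in $\mathbb R^p$ in place of costs. Suppose that, on every ring and for all data, there is a globally asymptotically stable equilibrium at which the outputs agree. If the agreed value is a $C^1$ function of the data on each ring, then it does not depend on the data.*

*Proof.* We start with (i). Exactness gives (A1) with $y(u)=\bar u$, and uniqueness of the equilibrium gives (A3) with $m=0$. By the index property in Section 2.1, each neighborhood of $\xi(u)$ contains an equilibrium for all $u'$ close enough to $u$. That equilibrium must be $\xi(u')$, so (A2) holds. Theorem 3.1 gives the bound.

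We now prove (ii). On a fixed ring, let $\xi(u)$ be the equilibrium orthogonal to $\mathcal M$, and let $\mathbf F(u,\xi)$ be the network vector field. For data $u'$, compare the trajectory starting at $\xi(u)$ with the equilibrium $\xi(u')$. Letting $t\downarrow0$ in the contraction inequality gives

$$c\,\|V(\xi(u)-\xi(u'))\|\le\|V\mathbf F(u',\xi(u))\|.$$

The right-hand side tends to zero as $u'\to u$, which proves (A2).

Let $\mathcal M_J$ be the subspace for the ring with $2^J$ agents. Repeating an equilibrium twice gives an equilibrium of the next ring. Repetition therefore embeds $\mathcal M_J$ in $\mathcal M_{J+1}$, and $\dim\mathcal M_J$ is nondecreasing.

If (ii) fails, this dimension equals some $m<n$ for all $J\ge J_0$. Every vector in these subspaces then has period $k=2^{J_0}$. The orthogonal projection $g$ onto $\mathcal M_J$ is invariant under $T^k$, and it is injective on each set of equilibria. Apply Theorem 3.1 to blocks of $k$ agents that share a datum. We obtain $2b\ge(n-m)(J-J_0)$ for all large $J$, a contradiction.

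Finally, suppose that (iii) fails. Then on some ring, with $k$ agents, a component of the agreed value has a nonzero derivative at some data vector $w$ in some direction $d$. Form a ring of $2^J$ blocks of length $k$, and give block $i$ the data $w+t_id$. Regard the scalar $t_i$ as the datum of that block.

When all $t_i$ are equal, the equilibrium is a repetition of the equilibrium of the small ring. The chosen component therefore has a nonzero derivative along $\mathbf 1$ at $t=0$. By continuity of this derivative, (A1) holds near $0$ with $n=1$. As in (i), Assumptions (A2) and (A3) hold with $m=0$. Thus $2b\ge J$ for every $J\ge2$, a contradiction. $\square$

**Remark 4.2.** By Proposition 2.1, the dynamics (1) attain the bound in (ii). Statement (i) also rules out input-to-state stability of an equilibrium, and any state-dependent contraction metric that implies global asymptotic stability.

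## 5 Contractive primal-dual dynamics

We now assume a bound on the network size. The agents can then remove the neutral directions of (1) by agreeing on a reference level for their dual variables and regulating it to zero.

### 5.1 From agreement to contraction

A *filter* is a distributed system $\dot z=H(z,v)$ in which each agent has a scalar input $v_i$, and one of its states is designated as its output $w_i$. We call it an *agreement filter* on a graph if the following hold:

- **(A4)** $H$ is globally Lipschitz. For each constant $v$ the filter is contractive, with norm and rate independent of $v$.
- **(A5)** $H(z+\alpha\mathbf 1,v+\alpha\mathbf 1)=H(z,v)$ for all $\alpha\in\mathbb R$.
- **(A6)** For each constant $v$, all outputs are equal at the equilibrium.

Using one copy of the filter for each of the $n$ coordinates of $\nu$, define

$$\dot x=-\nabla f(x)-L\nu,\qquad \dot\nu=Lx-\kappa w,\qquad \dot z=H(z,\nu),\qquad y^i=x^i. \tag{6}$$

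**Lemma 5.1.** *Given an agreement filter on a graph, the rule (6) is exact and contractive on that graph for all sufficiently small $\kappa>0$.*

*Proof.* At an equilibrium the $w_i$ agree, by (A6). Summing the dual equations gives $w=0$, and hence $Lx=0$. Summing the primal equations shows that the common value of the $x^i$ minimizes $\sum_if_i$.

For contraction, let $\bar\nu$ be the mean of the $\nu^i$, and let $\eta=\Pi\nu=\nu-\mathbf 1\otimes\bar\nu$. Subtract each coordinate of $\bar\nu$ from all states of the corresponding copy of the filter. Write the result as $\zeta=z-E\bar\nu$.

The output components of $\zeta$ form the vector $\omega=w-\mathbf 1\otimes\bar\nu$, whose mean we denote by $\bar\omega$. By (A5), this invertible linear change of variables turns (6) into

$$\begin{aligned}
\dot x&=-\nabla f(x)-L\eta, &\dot\eta&=Lx-\kappa\Pi\omega,\\
\dot\zeta&=H(\zeta,\eta)+\kappa E(\bar\nu+\bar\omega),\qquad &\dot{\bar\nu}&=-\kappa(\bar\nu+\bar\omega).
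\end{aligned}$$

Let $r$ collect the distances between two trajectories in the blocks $(x,\eta)$, $\zeta$ and $\bar\nu$. We use the norm of Proposition 2.1, the norm from (A4) summed over the copies, and the Euclidean norm, respectively. By (3), there are $c,C>0$, independent of $\kappa$ and of the costs, such that

$$D^+r\le\Gamma r,\qquad \Gamma=\begin{bmatrix}-c&C\kappa&0\\ C&-c+C\kappa&C\kappa\\ 0&C\kappa&-\kappa\end{bmatrix}.$$

For $q=(2C/c,\,1,\,2C)$,

$$q^\top\Gamma=\big(-C,\ \ -c+\kappa(2C^2/c+C+2C^2),\ \ -C\kappa\big).$$

All entries are negative for small $\kappa$, which proves contraction. $\square$

### 5.2 Agreement by flooding

A cascade of local maximum operations reaches agreement, but needs as many stages as the diameter of the graph. The next stage can carry a value exactly over a long distance using two variables per agent.

For graphs with at most $N$ agents, set $\theta=1-1/N$. A *flooding stage* with input $v$ and output $z$ is

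$$\begin{aligned}
\dot p_i&=-p_i+\max\Big\{v_i,\ (1-\theta)v_i+\theta\max_{j\in\mathcal N_i}p_j\Big\},\\
\dot z_i&=-z_i+\max\Big\{v_i,\ \max_{j\in\mathcal N_i}\min\{z_j,\ v_i+3N(p_j-p_i)\}\Big\}.
\end{aligned} \tag{7}$$

Each agent broadcasts $(p_i,z_i)$. The value $z_j$ can influence $z_i$ only if $p_j>p_i$, so no value can sustain itself around a cycle.

The stage clearly satisfies (A5). The Appendix proves that it satisfies (A4).

A *plateau* of $v$ is a maximal connected set of agents on which $v$ is constant. A *peak* is a plateau whose outside neighbors all have smaller values. Let $\pi(v)$ be the number of peaks. A constant vector has one peak.

**Lemma 5.2 (Flooding removes peaks).** *Let $(p,z)$ be the equilibrium of (7) for a constant input $v$.*

*(i) If $\pi(v)=1$, then all $z_i$ are equal.*

*(ii) If $\pi(v)\ge2$, then $\pi(z)\le\pi(v)-1$.*

*(iii) If $\pi(v)\ge2$ and the graph is a ring, then $\pi(z)\le\pi(v)/2$.*

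*Proof.* We have $p\ge v$ and $z\ge v$. We repeatedly use an elementary observation: if a connected set meets a peak and has no value below that of the peak, then it is contained in the peak. We first prove two claims.

*Claim 1. Each peak of $z$ contains a peak of $v$ with the same value.*

Let $P$ be a peak of $z$, and let $i$ maximize $p$ over $P$. If $z_i>v_i$, then (7) gives a neighbor $j$ with $z_j\ge z_i$ and $p_j>p_i$. This neighbor belongs to $P$, a contradiction. Hence $z_i=v_i$.

Since $z\ge v$, the plateau of $v$ containing $i$ lies in $P$. Its neighbors $j$ satisfy $v_j\le z_j\le z_i=v_i$, so this plateau is a peak of $v$.

*Claim 2. Let $B$ be a set of agents that meets no peak of $v$. Suppose that $v<\alpha$ on $B$, and that $v\ge\alpha$ at all outside neighbors of $B$. Then $z\ge\alpha$ on $B$.*

From any $i\in B$ there is a simple path to a peak along which $v$ is nondecreasing. Stop it when it first leaves $B$. This gives $i=i_0,\dots,i_s$ with $s<N$ and $p_{i_s}\ge v_{i_s}\ge\alpha$. Along the path, (7) implies

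$$p_{i_r}-v_i\ge\theta\,(p_{i_{r+1}}-v_i).$$

Therefore $p_{i_1}-v_i\ge\theta^{N-1}(\alpha-v_i)\ge(\alpha-v_i)/3$.

Let $j$ maximize $p$ over $\mathcal N_i$. Since $p_j>v_i$, we have $p_i=(1-\theta)v_i+\theta p_j$. Consequently,

$$p_j-p_i=\frac{p_j-v_i}{N}\ge\frac{\alpha-v_i}{3N}>0.$$

The second equation of (7) gives $z_i\ge\min\{z_j,\alpha\}$. If $j\notin B$, then $z_j\ge v_j\ge\alpha$. The claim follows by induction over $B$ in order of decreasing $p$.

Now let $\alpha$ be the smallest value of a peak of $v$. Claim 2, with $B=\{i:v_i<\alpha\}$, shows that $z\ge\alpha$ everywhere.

If $\pi(v)=1$, Claim 1 gives $\max_iz_i=\alpha$. This proves (i).

Statements (ii) and (iii) are immediate when $z$ is constant, so assume that it is not. Use Claim 1 to choose one peak of $v$ inside each peak of $z$. Every peak of $z$ has a lower neighbor, so its value exceeds $\alpha$. A lowest peak of $v$ is therefore not chosen, which proves (ii).

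On a ring, suppose that two chosen peaks $P,Q$ are consecutive among the peaks of $v$, with values $\beta\le\beta'$. Take an arc between them that contains no other peak. Apply Claim 2 at level $\beta$ to the agents of this arc with $v_i<\beta$. Then $z\ge\beta$ on the arc, on $P$ and on $Q$. Hence $Q$ lies in the peak of $z$ that contains $P$, a contradiction. No two chosen peaks are consecutive, which proves (iii). $\square$

For a finite family $\mathcal G$ of graphs, let $D(\mathcal G)$ be the number of distinct nonzero Laplacian eigenvalues occurring in the family.

**Theorem 5.3 (Contractive distributed primal-dual dynamics).** *In each case below there is a broadcast rule of the form (6) that is exact and contractive on every graph in the family.*

*(i) For rings with at most $N$ agents: a Lipschitz rule with bandwidth $2n(1+\lfloor\log_2N\rfloor)$.*

*(ii) For connected graphs with at most $N$ agents: a Lipschitz rule with bandwidth $n(2+3\lfloor\sqrt N\rfloor)$.*

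*(iii) For any finite family $\mathcal G$: an affine rule with bandwidth $n(1+D(\mathcal G))$.*

*Proof.* Each family is finite, so one value of $\kappa$ in Lemma 5.1 serves all its graphs. It remains to construct agreement filters. We use cascades, in which the output of each stage is the input of the next. Cascades inherit (A4) and (A5) from their stages, so only (A6) and the bandwidth need checking.

For (i), use $S=\lfloor\log_2N\rfloor$ flooding stages. The input has at most $N/2$ peaks. By Lemma 5.2, the number of peaks after $S-1$ stages is at most $\max\{1,N/2^S\}<2$. The last stage then produces a constant vector. The filter broadcasts $2S$ numbers per coordinate, and $(x,\nu)$ adds $2n$ numbers.

For (ii), let $S=\lfloor\sqrt N\rfloor$. Start with $S$ stages of the form

$$\dot z_i=-z_i+\max_{j\in\mathcal N_i\cup\{i\}}v_j,$$

which clearly satisfy (A4) and (A5). At equilibrium, their output at agent $i$ is the largest input within distance $S$ of $i$.

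Suppose that $i$ lies in a peak of this output, and that this largest input is held by $j$. The ball of radius $S$ around $j$ contains $i$ and has no smaller output, so it lies in the peak. Thus each peak is the whole graph or has at least $S+1$ agents. Since $N<(S+1)^2$, there are at most $S$ peaks. By Lemma 5.2, $S$ further flooding stages produce a constant vector. The filter broadcasts at most $3S$ numbers per coordinate.

For (iii), let $\lambda_1,\dots,\lambda_D$ be the eigenvalues counted by $D=D(\mathcal G)$. Use the stages

$$\dot z^{(k)}=-z^{(k)}+(I-L/\lambda_k)z^{(k-1)},\qquad z^{(0)}=v,\quad 1\le k\le D.$$

Each satisfies (A4), and satisfies (A5) because $L\mathbf 1=0$. At equilibrium, $z^{(D)}=\prod_k(I-L/\lambda_k)v=\bar v\mathbf 1$. The agents broadcast $x,\nu,z^{(1)},\dots,z^{(D-1)}$. $\square$

Combining this with Theorem 4.1(i), the least bandwidth $b$ of a continuous exact contractive rule on rings with at most $N\ge4$ agents satisfies

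$$\tfrac n2\lfloor\log_2N\rfloor\ \le\ b\ \le\ 2n\big(1+\lfloor\log_2N\rfloor\big).$$

### 5.3 Time-varying optimization

The usual tracking estimate for contractive systems [1, 6] now applies to the entire state, including the mean dual variable.

**Corollary 5.4 (Tracking with disturbances).** *Consider a solver from Theorem 5.3 on a graph in its family, with contraction norm $\|\cdot\|$ and rate $c$. Let the costs vary in time, with $\|\nabla f_i(x,t)-\nabla f_i(x,s)\|_2\le\beta|t-s|$ for all $i,x,s,t$. Add to the dynamics a continuous disturbance of norm at most $\delta$. If $\xi^*(t)$ is the undisturbed equilibrium for the costs at time $t$, then*

$$\limsup_{t\to\infty}\|\xi(t)-\xi^*(t)\|\le\frac{C_0\beta}{c^2}+\frac\delta c,$$

*where $C_0$ depends only on the norm.*

*Proof.* The vector fields at times $s$ and $t$ differ by at most $C_0\beta|t-s|$. Contraction therefore gives $c\|\xi^*(t)-\xi^*(s)\|\le C_0\beta|t-s|$. The error $e=\|\xi-\xi^*\|$ then satisfies $D^+e\le-ce+C_0\beta/c+\delta$, and integration gives the bound. $\square$

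## 6 Differentiable solvers

The stage (7) is not differentiable. We show that no differentiable rule achieves the same bandwidth.

Consider a $C^1$ rule on rings with data $u^i\in\mathbb R^n$. Suppose that, for $u=0$, it has an equilibrium at which all agents have the same state. This *homogeneous* state is an equilibrium on rings of every size.

For complex $\omega\ne0$, substitute the perturbations $\delta\xi^i=\omega^i\hat\xi$ and $\delta u^i=\omega^i\hat u$ into the linearization of (4). The vector field and output of agent $0$ change by $Q(\omega)(\hat\xi,\hat u)$, where

$$Q(\omega)=\begin{bmatrix}K(\omega)&B(\omega)\\ Y_\xi&Y_u\end{bmatrix}=Q_0+\omega Q_++\omega^{-1}Q_-.$$

Each neighbor acts through $b$ numbers, so $\operatorname{rank}Q_\pm\le b$. The Jacobian on the ring with $q$ agents is similar to the block-diagonal matrix with blocks $K(\omega)$, $\omega^q=1$.

**Lemma 6.1.** *Let $\mathcal Q$ be a nonempty set of ring sizes. Suppose that, for each size in $\mathcal Q$, this Jacobian is nonsingular and, for all data, every equilibrium has all outputs equal to $\bar u$. Then*

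$$2b\ge n\cdot\#\{\omega\ne1:\ \omega^q=1\text{ for some }q\in\mathcal Q\}.$$

*Proof.* For each $q\in\mathcal Q$, the implicit function theorem gives a $C^1$ branch of equilibria near $u=0$. Differentiate the identity $y^0=\bar u$ along this branch. For $\omega^q=1$ we obtain

$$Y_u-Y_\xi K(\omega)^{-1}B(\omega)=\begin{cases}I_n,&\omega=1,\\0,&\omega\ne1.\end{cases}$$

The left-hand side is a Schur complement of $Q(\omega)$. Thus $Q(1)$ is nonsingular, while $Q(\omega)$ has nullity $n$ at each of the other roots. At such a root, $\det Q$ vanishes to order at least $n$.

By the rank bounds, $\omega^b\det Q(\omega)$ is a polynomial of degree at most $2b$. It is nonzero at $1$, so counting its zeros proves the lemma. $\square$

Let $\varphi$ denote Euler's totient function.

**Theorem 6.2 (Contraction with differentiable rules).**

*(i) Suppose that a $C^1$ rule is exact on all connected graphs. On any graph containing a cycle, and for any costs (2), its Jacobian is singular at every equilibrium. Hence it is not contractive on that graph. Conversely, there is an affine rule with bandwidth $2n$ that is exact on all connected graphs and contractive on all trees.*

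*For the remaining statements, consider a $C^1$ rule with bandwidth $b$ that is exact on a nonempty finite family $\mathcal G$. Assume that it has a globally exponentially stable equilibrium on each graph in $\mathcal G$ for the costs (2) with $u=0$.*

*(ii) If $\mathcal G$ consists of the rings with at most $N\ge4$ agents, then $2b\ge n\sum_{q=2}^N\varphi(q)$.*

*(iii) If the rule is a broadcast rule and all graphs in $\mathcal G$ are regular of the same degree, then $b\ge nD(\mathcal G)$.*

*(iv) If the rule is a broadcast rule and $\mathcal G$ contains all connected graphs with $p$ agents, for a prime $p\ge5$, then $b\ge n2^{(p-1)/2}/p$.*

*Proof.* For (i), let $G$ contain a cycle. Suppose that its Jacobian is nonsingular at an equilibrium for data $u$. Choose an edge $\{r,s\}$ on a cycle.

Take $q\ge3$ copies of $G$ with this edge deleted. Join $r$ in copy $i$ to $s$ in copy $i+1$, for $i\in\mathbb Z_q$, preserving the link orders. The resulting graph is connected.

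Regard each copy as one agent of a ring. Its datum $a^i\in\mathbb R^n$ assigns the data $u+\mathbf 1\otimes a^i$ to its members. Its output is the output of $r$ minus $\bar u$. This is a $C^1$ rule with bandwidth $b$, and all its equilibrium outputs equal $\bar a$. The given equilibrium lifts to a homogeneous one, and $K(1)$ is the Jacobian on $G$.

Since $\det K(1)\ne0$, the Laurent polynomial $\det K$ has finitely many zeros. The Jacobian on the ring is therefore nonsingular for all large primes $q$. Lemma 6.1 gives $2b\ge n(q-1)$ for these primes, a contradiction.

For the converse, let agent $i$ keep a dual variable $\nu^{ij}$ for each link and run

$$\dot x^i=-\nabla f_i(x^i)-\sum_{j\in\mathcal N_i}\frac{\nu^{ij}-\nu^{ji}}2,\qquad \dot\nu^{ij}=x^i-x^j-\frac{\nu^{ij}+\nu^{ji}}2.$$

The half-sums of the dual variables decay autonomously at rate one. The half-differences and $x$ follow the dynamics of Proposition 2.1, with $A$ the incidence matrix. Equilibria are therefore exact. On a tree, $A$ has full row rank, so the whole system is contractive.

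For (ii), the unique equilibrium for $u=0$ is shift-invariant, and hence homogeneous. By uniqueness it is the same homogeneous state on all rings in the family. Its Jacobian is Hurwitz on each. Lemma 6.1 with $\mathcal Q=\{3,\dots,N\}$ counts all roots of unity of orders $2,\dots,N$, which proves the bound.

For (iii), let $d$ be the degree. When $u=0$, the homogeneous states form a closed invariant subspace, with the same dynamics on every graph in $\mathcal G$. The attracting equilibrium is therefore homogeneous and common to these graphs.

Linearize there. On an eigenvector of the adjacency matrix with eigenvalue $\alpha$, the analogue of $Q$ is $Q_0+\alpha Q_1$, where $\operatorname{rank}Q_1\le b$ and neither matrix depends on the graph. Eigenvectors with $\alpha\ne d$ have mean zero. As in Lemma 6.1, the Schur complement is $I_n$ at $\alpha=d$ and vanishes at each of the other $D(\mathcal G)$ eigenvalues. Thus $\det(Q_0+\alpha Q_1)$ is a nonzero polynomial of degree at most $b$ with at least $nD(\mathcal G)$ zeros, counted with multiplicity.

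For (iv), let $h=(p-1)/2$ and $k=\lfloor h/2\rfloor$. Each $k$-element set $S\subseteq\{1,\dots,h\}$ defines a connected $2k$-regular graph on $\mathbb Z_p$, in which $i$ is joined to $i\pm s$ for $s\in S$. With $\omega=e^{2\pi\mathrm i/p}$, this graph has the adjacency eigenvalue

$$\sum_{s\in S}(\omega^s+\omega^{-s})<2k.$$

Different sets give different values, because $\omega,\dots,\omega^{p-1}$ are linearly independent over $\mathbb Q$. Applying (iii) to these graphs gives $b\ge n\binom hk\ge n2^h/p$. $\square$

**Remark 6.3.** By Theorem 5.3(iii), the bound in (iii) is sharp up to an additive $n$.

For rings with at most $N\ge4$ agents, the nonzero Laplacian eigenvalues correspond to conjugate pairs of roots of unity, together with the root $-1$. Hence

$$2D(\mathcal G)-1=\sum_{q=2}^N\varphi(q)\sim\frac{3N^2}{\pi^2}.$$

The least bandwidth of an exact contractive $C^1$ rule on these rings is therefore asymptotic to $3nN^2/(2\pi^2)$.

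For all connected graphs with at most $N$ agents, statement (iv) and Bertrand's postulate give the lower bound $n2^{\Omega(N)}$ for $C^1$ broadcast rules. Lipschitz broadcast rules need only $O(n\sqrt N)$.

## 7 Conclusion

For identical agents running a continuous time-invariant rule with finite bandwidth, exactness and contraction cannot hold together on all networks. The $n$ neutral directions of the distributed PD dynamics are the fewest that a partially contractive solver can guarantee. A bound on the network size makes contraction possible. On rings, the required bandwidth is logarithmic in that bound for Lipschitz rules and quadratic for $C^1$ rules.

Three limitations remain. On general graphs we have not closed the gap between $n\log N$ and $n\sqrt N$. Our constructions economize on bandwidth, and the contraction rates certified by their proofs deteriorate rapidly with $N$. Finally, the lower bounds do not cover discontinuous rules, time-varying rules, or agents with distinct identifiers.

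## Appendix

### A.1 Proof of Proposition 2.1

Let $(e,h)$ be the difference of two trajectories in the variables $(x,\eta)$, and let $g$ be the difference of their gradients. Then $\dot e=-g-A^\top h$ and $\dot h=Ae$.

Let $A^\dagger$ be the pseudoinverse of $A$, and let $\sigma$ be its smallest nonzero singular value. For $0<\alpha<\sigma$, the quadratic form

$$W=\|e\|_2^2+\|h\|_2^2+2\alpha\,e^\top A^\dagger h$$

is positive definite. Since $AA^\dagger h=h$,

$$\begin{aligned}
\dot W&=-2e^\top g-2\alpha g^\top A^\dagger h-2\alpha\|h\|_2^2+2\alpha e^\top A^\dagger Ae\\
&\le-\big(2\ell_{\inf}-2\alpha-\alpha\ell_{\sup}^2/\sigma^2\big)\|e\|_2^2-\alpha\|h\|_2^2.
\end{aligned}$$

For small $\alpha$, this proves contraction in the norm $\sqrt W$. When $A=L$, the component of $\nu$ in the $n$-dimensional kernel of $L$ is constant and does not affect the dynamics. This gives the last statement. $\square$

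### A.2 The flooding stage satisfies (A4)

The vector field (7) is globally Lipschitz. For constant $v$, the $p$-equation is contractive in $\|\cdot\|_\infty$ with rate $1-\theta$. By the cascade property in Section 2.2, it suffices to find one norm and rate for the $z$-equation that work for all constant $(v,p)$.

Neighbors with $p_j\le p_i$ do not affect the outer maximum in (7). The difference $e$ of two solutions therefore satisfies

$$D^+|e_i|\le-|e_i|+\max\{|e_j|:\ p_j>p_i\}, \tag{8}$$

where the maximum of the empty set is zero.

Let $q\le N$ be the number of agents. Arrange the $|e_i|$ as $d_1\ge\dots\ge d_q$, and set $d_{q+1}=0$. Define

$$g_k=d_k-d_{k+1},\qquad S_k=d_1+\dots+d_k.$$

The function $S_k$ is a norm, since it is the maximum of $\sum_{i\in I}|e_i|$ over sets $I$ of size $k$. Its right derivative is the largest right derivative of these sums among the maximizing sets.

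Take a maximizing set $I$, and let $i$ maximize $p$ over $I$. Every $j$ with $p_j>p_i$ lies outside $I$, so (8) gives $D^+|e_i|\le-g_k$. Each other member of $I$ contributes at most $d_1-d_k$. Hence

$$D^+S_k\le-g_k+N\sum_{l<k}g_l.$$

Let $\gamma=1/(2N+1)$, so that $N\sum_{k\ge1}\gamma^k=\frac12$. The norm $\|e\|_*=\sum_{k=1}^q\gamma^kS_k$ satisfies $\|e\|_*\le d_1/2$. Therefore

$$D^+\|e\|_*\le-\tfrac12\sum_{k=1}^q\gamma^kg_k\le-\tfrac12\gamma^Nd_1\le-\gamma^N\|e\|_*.$$

This norm and rate do not depend on $(v,p)$. $\square$
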